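# Computational Limits of Mean-Variance Analysis in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-variance analysis in Bayesian optimization (MVA-BO), introduced by Iwazaki, Inatsu and Takeuchi, seeks designs whose performance has a high mean and a low standard deviation over a random environment. Their algorithms run in polynomial time and have guarantees for every kernel. We ask whether such guarantees can be made nearly optimal for every kernel. For the mean alone they can. Once the standard deviation enters, they cannot, even when the designs, environments and kernel matrix are listed explicitly.

In the multi-task, multi-objective and constrained scenarios, no polynomial-time algorithm is within a polylogarithmic factor of the minimax sample complexity unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The factor rises to $2^{\log^{1-\delta}N}$, for input size $N$, unless $\mathsf{NP}$ has randomized quasi-polynomial algorithms. This holds even for algorithms that control the environment and may lose the same factor in accuracy. We also show that the multi-task sample complexity is NP-hard to approximate within $|\mathcal X|^{1-\delta}$, where $\mathcal X$ is the design set.

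## 1 Introduction

A product that performs well on average may still be unacceptable if its performance varies widely with the conditions of use. Iwazaki, Inatsu and Takeuchi [1] formulated this trade-off as an active learning problem. A blackbox function $f(x,w)$ depends on a design $x$ and a random environment $w$, and the objectives are

$$F_1(x)=\mathbb E_w[f(x,w)],\qquad F_2(x)=-\sqrt{\mathbb V_w[f(x,w)]}.$$

They studied three scenarios: maximizing a weighted sum, identifying the Pareto set, and maximizing $F_1$ under a constraint on $F_2$. For a finite design set and any bounded kernel, they bounded the required number of evaluations in terms of the maximum information gain $\gamma_T$.

The strongest improvement one could hope for is an efficient algorithm that, for each kernel, uses nearly as few evaluations as the best algorithm for that kernel. Such an algorithm exists for $F_1$ alone, because a convex program finds a nearly optimal allocation of evaluations. We show that, under standard complexity assumptions, none exists in any of the three scenarios.

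The obstacle is the choice of measurements. In our instances, the Gaussian process posterior is computable in polynomial time, and a known $f$ can be optimized by enumeration. However, a small variance is detected more cheaply by measuring a few of its components precisely than by measuring all of them roughly. When a measurement serves many designs, the choices of components must be coordinated. We show that this coordination can encode Label Cover.

**Related Work.** The approach of [1] builds on GP-UCB [2] and has been extended to general risk measures [3, 4]. These works prove upper bounds in terms of $\gamma_T$. For ordinary kernel bandits, Camilleri et al. [5] obtained near-optimal guarantees from convex experimental design. Ma and Scarlett [6] recently proved that $\sqrt{T\gamma_T}$ is the minimax cumulative regret, up to logarithms, for very general kernels. Our results rule out an efficiently computable characterization of this kind for the sample complexity of MVA-BO.

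Worst-case hardness has separated computational from statistical efficiency in other interactive problems. The closest result is that of Brukhim et al. [7]. They construct a bandit class with exponentially many actions that can be solved with two queries, but not in polynomial time. Kane et al. [8] prove a gap for reinforcement learning with exponentially many states, and Kosoy and Pathak [9] prove hardness for robust bandits. Here the whole domain has polynomial size and the function class is an ellipsoid. The gap disappears when the standard deviation is removed from the objective. We are not aware of an earlier gap of this kind for MVA-BO.

The proofs combine several known tools:

- The construction uses weighing designs [10], pairwise independent hashing [11] and secret sharing, which Hirahara [12] used to prove hardness of learning.
- The upper bound uses multilevel Monte Carlo [13] with hard thresholding, and is close in spirit to precision sampling [14].
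- The lower bound adapts the mixture method for signal detection [15] to adaptive queries.

## 2 Preliminaries

### 2.1 Problem Setup

An *instance* $\mathcal I=(\mathcal X,\Omega,p,k)$ consists of finite sets of designs and environments, a probability mass function $p$ on $\Omega$, and a positive semidefinite kernel matrix on $\mathcal X\times\Omega$ with diagonal entries at most 1. All entries are rational and listed explicitly. The unknown $f$ lies in the unit ball of the reproducing kernel Hilbert space $\mathcal H_k$. An evaluation returns

$$y_t=f(x_t,w_t)+\eta_t,\qquad \eta_t\sim\mathcal N(0,1)\ \text{independent}.$$

In the *uncontrollable setting*, the algorithm chooses $x_t$ and then observes $w_t\sim p$. In the *simulator setting*, it chooses both. These are the two settings of [1], with finite $\Omega$ and $B=\sigma=1$.

### 2.2 Objective Functions and Optimization Goal

We define two scenarios here and treat the constrained scenario in Appendix B.

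**Multi-task Scenario.** Fix a rational $\alpha\in(0,1)$ and put $G=\alpha F_1+(1-\alpha)F_2$. A design $\hat x$ is $\epsilon$-accurate if $G(\hat x)\ge\max_xG(x)-\epsilon$.

**Multi-objective Scenario.** A set $\hat\Pi\subseteq\mathcal X$ is $\epsilon$-accurate if:

- **(P1)** no design exceeds a member of $\hat\Pi$ by more than $\epsilon$ in both objectives;
- **(P2)** every design $x$ has some $x'\in\hat\Pi$ with $F_i(x')\ge F_i(x)-\epsilon$ for $i=1,2$.

This is the definition of [1] with $\epsilon_1=\epsilon_2=\epsilon$. Indeed, (P1) holds for $x$ exactly when the segment from $\boldsymbol F(x)$ to $\boldsymbol F(x)+(\epsilon,\epsilon)$ meets their Pareto front.

**Sample Complexity.** Let $T^*(\mathcal I,\epsilon)$ be the least number of evaluations with which some algorithm returns an $\epsilon$-accurate answer with probability at least $2/3$, for every $f$ in the unit ball. The algorithm may be adaptive, randomized and computationally unbounded. Subscripts indicate the setting, so $T^*_{\rm sim}\le T^*_{\rm unc}$.

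**Efficient Algorithms.** Consider an algorithm with input $(\mathcal I,T,\epsilon)$, where $T$ and $1/\epsilon$ are positive integers. Let $N$ be the input length with these two integers written in unary.

The algorithm is *efficient* if it runs in time polynomial in $N$, reading observations to polynomially many digits. It is *$g(N)$-competitive* if:

- it makes at most $g(N)T$ evaluations; and
- whenever $T\ge T^*(\mathcal I,\epsilon)$, its answer is $g(N)\epsilon$-accurate with probability at least $2/3$ for every $f$ in the unit ball.

### 2.3 Label Cover

A Label Cover instance $\Psi$ has a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The value $\mathrm{val}(\Psi)$ is the largest fraction of edges satisfied by one labeling. Put $n=|E|+|\Sigma|$. We exclude the trivial case in which all maps are empty, so $\mathrm{val}(\Psi)\ge1/|E|$.

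**Lemma 2.1 (known).**

1. For every constant $a>0$, it is NP-hard to distinguish $\mathrm{val}(\Psi)=1$ from $\mathrm{val}(\Psi)\le(\log n)^{-a}$ [16, Corollary 1.4].
2. For every $j\ge1$, a 3SAT formula of size $n_0$ can be mapped in time $n_0^{O(j)}$ to an instance of value 1 if it is satisfiable, and of value at most $2^{-\Omega(j)}$ otherwise [17, 18].

The Projection Games Conjecture [19] implies that part 1 holds with $n^{-a}$ in place of $(\log n)^{-a}$, for some $a>0$.

## 3 Proposed Construction

The instance has many *candidate* designs. The variance of each is the mean square of its *secrets*. It also has *probes*, which are never worth selecting but carry information about many candidates at once.

A probe corresponds to a vertex, a label and a shift. The secrets it shows are masked, and a mask cancels only when the probes at the two ends of an edge have the same shift and consistent labels. A perfect labeling therefore lets the learner measure one random secret of every candidate precisely. If no good labeling exists, the precision is spread thinly over the secrets of most candidates.

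### 3.1 The Instance

Let $q$ be the least prime with $q\ge\max\{n,q_0\}$, where $q_0$ is a sufficiently large constant depending only on $\alpha$. Identify $\Sigma$ with a subset of $\mathbb F_q$. Labels outside $\Sigma$ satisfy no edge. For a vertex $o$ of degree $d_o$, put $\omega_o=1/\lceil\sqrt{d_o}\rceil$, so that

$$d_o\le\omega_o^{-2}\le4d_o.$$

The candidates are the pairs $x=(e,c)\in\mathcal C:=E\times\mathbb F_q$. Their number is $K=q|E|\le q^2$.

**Environment.** Let $M\le2q^2$ be the least power of two exceeding $K$. The environment $w=(\xi,z)$ is uniform on $\{0,1\}^{\log_2M}\times\mathbb F_q$. Give each candidate $x$ its own nonconstant parity function $\chi_x(\xi)\in\{\pm1\}$. These functions are orthonormal and have mean zero.

**Designs.** A parameter vector $\theta$ consists of three numbers $\mu_0,\mu_1,\mu_2$, secrets $s_{x,z}$, and masks $m_{x,b,r}$, for $x\in\mathcal C$ and $z,b,r\in\mathbb F_q$. With $u\in U$, $v\in V$ and $a,b,r\in\mathbb F_q$, the designs are as follows.

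| Design | Value of $f_\theta$ at $w=(\xi,z)$ |
|---|---|
| null design | $0$ |
| benchmark | $\mu_1+\mu_2(-1)^{\xi_1}$ |
| candidate $x$ | $\mu_0+s_{x,z}\chi_x(\xi)$ |
| left probe $(u,a,r)$ | $\omega_u\sum_{x=(e,c):\,e\ni u}\chi_x(\xi)\big(m_{x,\pi_e(a),r}+s_{x,\,r+c\pi_e(a)}\big)$ |
| right probe $(v,b,r)$ | $\omega_v\sum_{x=(e,c):\,e\ni v}\chi_x(\xi)\,m_{x,b,r}$ |

Terms in which $\pi_e(a)$ is undefined are omitted.

**Kernel.** Write $f_\theta(x,w)=\langle\theta,\phi(x,w)\rangle$. Then $\|\phi\|^2\le2q$. We take the kernel $k=q^{-2}\langle\phi,\phi'\rangle$, whose unit ball is $\{f_\theta:\|\theta\|\le1/q\}$. The resulting instance $\mathcal I_\Psi$ has $|\mathcal X|,|\Omega|=O(q^3)$ and is computable in polynomial time.

A candidate has

$$F_1(x)=\mu_0,\qquad F_2(x)=-\sqrt{S_x},\qquad S_x:=\frac1q\sum_z s_{x,z}^2 .$$

The benchmark has $\boldsymbol F=(\mu_1,-|\mu_2|)$. Every probe has mean zero, so the null design weakly dominates it. Let $\mathcal X_0$ be the set of designs other than probes.

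### 3.2 Algorithm for a Known Labeling

Suppose $\ell$ satisfies every edge, and let $\epsilon\le q^{-5}$. Put $L=\lceil\log_2q\rceil$. Let $\sigma_0^2$ be the largest integer power of two not exceeding $(\epsilon/(240L))^2$, and put $\sigma_i^2=2^i\sigma_0^2$ for $0\le i\le L$. Then $j_i=2/(M\sigma_i^2)$ is a positive integer.

A *level-$i$ reading at shift $r$* is taken as follows. For each vertex $o$, evaluate the probe $(o,\ell(o),r)$ until every value of $\xi$ has occurred $j_i\omega_o^{-2}$ times. Keep the first $j_i\omega_o^{-2}$ observations for each value. For a candidate $x=(e,c)$ with $e=(u,v)$, average $\omega_o^{-1}\chi_x(\xi)y$ over the observations kept at $o=u$, and subtract the corresponding average at $o=v$.

Orthogonality removes the other candidates, and the mask cancels. The result is

$$R\sim\mathcal N\big(s_{x,\,r+c\ell(v)},\ \sigma_i^2\big).\tag{1}$$

One reading gives such a value for every candidate. It keeps at most $8|E|Mj_i=16|E|/\sigma_i^2$ observations. We convert $R$ into

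$$Z_0=R^2-\sigma_0^2,\qquad Z_i=R^2\,\mathbf 1\big[|R|>4\sqrt L\,\sigma_i\big]\quad(i\ge1).$$

**Algorithm 1.** Every reading uses fresh evaluations and is shared by all candidates.

1. For $i=0,\dots,L-1$, draw $2^i$ independent uniform shifts. At each, take readings at levels $i$ and $i+1$. Let $D_i$ be the average of $Z_i-Z_{i+1}$.
2. Take a level-$L$ reading at each of the $q$ shifts. Let $D_L$ be the average of $Z_L$, and put $\hat S_x=\sum_{i=0}^LD_i$.
3. Repeat steps 1 and 2 $\lceil8\ln(100q^2)\rceil$ times. Estimate $F_2(x)$ by the median of $-\sqrt{\max\{\hat S_x,0\}}$.
4. Estimate $\mu_0,\mu_1,\mu_2$ by sample means, using $O(\epsilon^{-2})$ evaluations of one candidate and of the benchmark.
5. Return the maximizer of $G$, or the Pareto set, computed on $\mathcal X_0$ from the estimates.

## 4 Theoretical Results

The proofs are in Appendix A. Theorems 4.1 and 4.2 hold in each of the three scenarios. The first shows that the sample complexity of $\mathcal I_\Psi$ detects the value of $\Psi$.

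**Theorem 4.1.** There are constants $C_1,C_2>0$, depending only on $\alpha$, such that the following hold for every $\Psi$ and every $0<\epsilon\le q^{-5}$.

1. If $\mathrm{val}(\Psi)=1$, then $T^*_{\rm unc}(\mathcal I_\Psi,\epsilon)\le C_1|E|\,\epsilon^{-2}\log^5q$.
2. In all cases, $T^*_{\rm sim}(\mathcal I_\Psi,\epsilon)\ge C_2|E|\,\epsilon^{-2}\,\mathrm{val}(\Psi)^{-1/2}$.

The hard functions in part 2 can be sampled efficiently. Running a competitive algorithm on them would therefore solve Label Cover, which gives our main result.

**Theorem 4.2.** The following hold in both the uncontrollable and the simulator setting.

1. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient algorithm is $(\log N)^a$-competitive for any constant $a$.
2. Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{\operatorname{polylog}n})$, no efficient algorithm is $2^{\log^{1-\delta}N}$-competitive for any $\delta\in(0,1)$.
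3. If the Projection Games Conjecture holds and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, there is $a>0$ such that no efficient algorithm is $N^a$-competitive.

These statements remain true if the algorithm has a simulator and is compared only with $T^*_{\rm unc}$.

In particular, no acquisition function computable in polynomial time closes the gap. One might still hope for a tight and computable *bound* on the sample complexity. A simpler reduction excludes this by a much larger factor.

**Theorem 4.3.** Consider the multi-task scenario in either setting, and fix $\delta\in(0,1)$. Unless $\mathsf P=\mathsf{NP}$, no function $\hat T(\mathcal I,\epsilon)$ computable in time polynomial in $1/\epsilon$ and the length of $\mathcal I$ always satisfies

$$T^*(\mathcal I,\epsilon)\le\hat T(\mathcal I,\epsilon)\le|\mathcal X|^{1-\delta}\,T^*(\mathcal I,\epsilon).$$

This holds even for $|\Omega|=2$.

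The last statement confirms that the standard deviation causes the hardness. It adapts the design argument of [5] to a random environment and is included for comparison.

**Proposition 4.4.** For maximizing $F_1$ alone, each setting admits an efficient $O(\log|\mathcal X|)$-competitive algorithm. It loses only a constant factor in accuracy.

## 5 Conclusion

Under standard complexity assumptions, a method for MVA-BO cannot be both efficient and nearly minimax optimal for every kernel, although a method for the mean can. Improvements of [1] must therefore restrict the kernel or accept a super-polylogarithmic loss on some instances.

Our kernels are built for the reduction, and the results do not exclude optimal algorithms for Gaussian or Matérn kernels. A polynomial gap for algorithms is proved here only under the Projection Games Conjecture. The best competitive factor attainable in polynomial time remains open.

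## A Proofs

### A.1 Proof of Theorem 4.1, Part 1

**Lemma A.1.** If $R\sim\mathcal N(s,\sigma_i^2)$ and $0\le i\le L$, then

$$\mathbb E(Z_i-s^2)^2\le100L\sigma_i^2(s^2+\sigma_0^2).$$

*Proof.* For $i=0$, the left side equals $4s^2\sigma_0^2+2\sigma_0^4$.

For $i\ge1$, write $R=s+\sigma_i\zeta$ and $\lambda=4\sqrt L\sigma_i$. If $|R|\le\lambda$, the error is $s^2\le|s|(\lambda+\sigma_i|\zeta|)$. If $|R|>\lambda$, the error is at most $2|s|\sigma_i|\zeta|+\sigma_i^2\zeta^2$. In the latter case, $|\zeta|\le2\sqrt L$ implies $\sigma_i|\zeta|\le\lambda/2\le|s|$. Hence, in all cases,

$$|Z_i-s^2|\le|s|\sigma_i(4\sqrt L+3|\zeta|)+\sigma_i^2\zeta^2\,\mathbf 1[|\zeta|>2\sqrt L].$$

We have $\mathbb E(4\sqrt L+3|\zeta|)^2\le49L$. The Cauchy–Schwarz inequality gives

$$\mathbb E\,\zeta^4\mathbf 1[|\zeta|>2\sqrt L]\le(105\cdot2e^{-2L})^{1/2}\le15\cdot2^{-L}.$$

Since $2^{-L}\sigma_i^2\le\sigma_0^2$, the mean squared error is at most $98L\sigma_i^2s^2+30\sigma_i^2\sigma_0^2$. ∎

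**Lemma A.2.** For each candidate $x$, one run of steps 1 and 2 gives $\big|\sqrt{\max\{\hat S_x,0\}}-\sqrt{S_x}\big|\le\epsilon/2$ with probability at least $3/4$.

*Proof.* The map $r\mapsto r+c\ell(v)$ in (1) is a bijection of $\mathbb F_q$. The expectations of the $D_i$ telescope and $Z_0$ is unbiased, so $\mathbb E\hat S_x=S_x$. For $i<L$, Lemma A.1 gives

$$\operatorname{Var}D_i\le2^{-i}\cdot200L(\sigma_i^2+\sigma_{i+1}^2)(S_x+\sigma_0^2)=600L\sigma_0^2(S_x+\sigma_0^2).$$

Step 2 uses each shift once, and $2^L\le2q$. Thus

$$\operatorname{Var}D_L\le q^{-1}\,100L\sigma_L^2(S_x+\sigma_0^2)\le200L\sigma_0^2(S_x+\sigma_0^2).$$

By independence, $\operatorname{Var}\hat S_x\le800L^2\sigma_0^2(S_x+\sigma_0^2)$.

Put $\Delta=60L\sigma_0\le\epsilon/4$. By Chebyshev's inequality, $|\hat S_x-S_x|\le\Delta(\sqrt{S_x}+\Delta)$ with probability at least $3/4$. If $\sqrt{S_x}\ge\Delta$, the error of the square root is then at most $|\hat S_x-S_x|/\sqrt{S_x}\le2\Delta$. Otherwise it is at most $|\hat S_x-S_x|^{1/2}\le2\Delta$. ∎

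We now prove part 1. By Hoeffding's inequality and a union bound over $K\le q^2$ candidates, all medians in step 3 are within $\epsilon/2$ with probability at least $0.99$. Since $|f|\le1$, the same holds for the three estimates in step 4.

On these events, both objectives are estimated within $\epsilon/2$ on $\mathcal X_0$. Every design is weakly dominated by a member of $\mathcal X_0$, so the estimated maximizer of $G$ is $\epsilon$-accurate. The estimated Pareto set satisfies (P1), because an advantage of more than $\epsilon$ in both objectives remains strict after estimation. It satisfies (P2), because every estimated vector is weakly dominated by that of a returned design.

Steps 1 and 2 keep at most $40L|E|/\sigma_0^2=O(L^3|E|\epsilon^{-2})$ observations and are repeated $O(L)$ times. By the coupon collector bound, the expected number of evaluations is at most $1+\ln M=O(L)$ times the number kept. Stop the algorithm at ten times the resulting bound on the expectation. This adds at most $0.1$ to the failure probability and gives a budget of $O(L^5|E|\epsilon^{-2})$. ∎

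### A.2 Proof of Theorem 4.1, Part 2

Write $\nu=\mathrm{val}(\Psi)\ge1/q$. Outside the multi-task scenario, take $\alpha=1/2$. Set

$$\mu_0=\frac{2\epsilon}{\alpha},\qquad\mu_1=\mu_0+2\epsilon,\qquad\mu_2=\frac{4\epsilon}{1-\alpha},\qquad\tau=4\mu_2,\qquad\kappa=q\tau .$$

Under the reference law $P$, the secrets are $\mathcal N(0,\tau^2)$ and the masks are $\mathcal N(0,\kappa^2)$, all independent. For a candidate $x$, the law $P_x$ is the same except that all secrets of $x$ are zero. We use the same symbols for the joint laws of the parameters and the run of an algorithm. The algorithm *identifies* $x$ if $x$ is the only candidate in its answer.

**Lemma A.3.** With $P_x$-probability at least $0.98$, $f_\theta$ lies in the unit ball and every $\epsilon$-accurate answer identifies $x$.

*Proof.* We have $\mathbb E\|\theta\|^2=O(q^6\epsilon^2)=O(q^{-4})$, so $\|\theta\|>1/q$ has probability $O(q^{-2})$. The lower tail bound for a chi-square variable gives $P_x(S_{x'}<\tau^2/4)\le e^{-q/8}$ for each candidate $x'\ne x$. For $q\ge q_0$, it follows that with probability at least $0.98$,

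$$\|\theta\|\le1/q,\qquad \boldsymbol F(x)=(\mu_0,0),\qquad F_2(x')\le-2\mu_2\quad\text{for all }x'\in\mathcal C\setminus\{x\}.\tag{2}$$

In the multi-task scenario, (2) gives $G(x)=2\epsilon$, while every other design has $G\le0$.

In the multi-objective scenario, $x$ is the only design with $F_1\ge\mu_0-\epsilon$ and $F_2\ge-\epsilon$. Thus (P2) forces its inclusion. The benchmark exceeds every other candidate by at least $2\epsilon$ in both objectives, so (P1) excludes those candidates. ∎

Next we compute the likelihood. Consider a simulator algorithm making $T$ evaluations, padded with evaluations of the null design if necessary. Fix $x=(e,c)$ with $e=(u,v)$, and drop $x$ from the subscripts of its secrets and masks.

Let $\mathcal F_0$ be generated by the algorithm's random seed and all parameters of the other candidates. Let $\mathcal F_t$ also include $y_1,\dots,y_t$. Subtract the $\mathcal F_0$-known terms from each observation and multiply by $\chi_x(\xi)$. Apart from standard Gaussian noise, what remains is zero or one of the following:

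- $s_z$, from evaluating $x$ at an environment with second coordinate $z$;
- $\omega_u(m_{b,r}+s_{r+cb})$, from a probe $(u,a,r)$ with $\pi_e(a)=b$;
- $\omega_vm_{b,r}$, from the probe $(v,b,r)$.

After $t$ evaluations, denote the numbers of observations of these three types by $n_z$, $\omega_u^{-2}A_{b,r}$ and $\omega_v^{-2}B_{b,r}$.

For a fixed transcript the queries are fixed, so the log-likelihood is quadratic in the secrets and masks. Including the prior of the mask, the quadratic part involving $m=m_{b,r}$ is

$$-\tfrac12\big[A_{b,r}(m+s_{r+cb})^2+(B_{b,r}+\kappa^{-2})m^2\big].$$

Each mask interacts with only one secret. After integrating out the masks, the likelihood ratio on $\mathcal F_t$ of a fixed secret vector $s$ against $s=0$ is therefore

$$\prod_z\exp\big(s_zH_z(t)-\tfrac12s_z^2J_z(t)\big).\tag{3}$$

Here $H_z(t)$ is $\mathcal F_t$-measurable, and

$$J_z(t)=n_z+\sum_{(b,r):\,r+cb=z}\frac{A_{b,r}(B_{b,r}+\kappa^{-2})}{A_{b,r}+B_{b,r}+\kappa^{-2}}.\tag{4}$$

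The quantity $J_z(t)$ is bounded and nondecreasing in $t$. It depends only on the first $t$ queries, so it is $\mathcal F_{t-1}$-measurable. Write $J^x=(J_z(T))_z$. The next lemma shows that detecting $x$ requires the *Euclidean* norm of this vector to be large.

**Lemma A.4.** For every candidate $x$,

$$P_x(\text{identify }x)\le P(\text{identify }x)+P\big(\tau^4\|J^x\|_2^2>\tfrac1{150}\big)+\tfrac1{10}.$$

*Proof.* Let $\rho$ be the last $t\le T$ with $\tau^4\|J(t)\|_2^2\le1/150$. Since $J$ is nondecreasing and predictable, $\rho$ is a stopping time. Below, $H_z$ and $J_z$ are evaluated at $\rho$, and expectations are under $P_x$.

The likelihood ratio (3) is a $P_x$-martingale. Optional stopping gives

$$\mathbb E\exp(\lambda H_z-\lambda^2J_z/2)=1\qquad\text{for all }\lambda\in\mathbb R.$$

Since $J_z$ is bounded, $H_z$ has all exponential moments, and we may expand in $\lambda$. The coefficients of $\lambda^2$ and $\lambda^4$ give

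$$\mathbb EH_z^2=\mathbb EJ_z,\qquad\mathbb EH_z^4=6\,\mathbb E[H_z^2J_z]-3\,\mathbb EJ_z^2 .$$

By Cauchy–Schwarz,

$$(\mathbb E[H_z^2J_z])^2\le\mathbb EH_z^4\,\mathbb EJ_z^2\le6\,\mathbb E[H_z^2J_z]\,\mathbb EJ_z^2.$$

Thus $\mathbb E[H_z^2J_z]\le6\,\mathbb EJ_z^2$.

Integrating (3) against the Gaussian law of the secrets gives, on $\mathcal F_\rho$,

$$\frac{dP}{dP_x}=\prod_z(1+\tau^2J_z)^{-1/2}\exp\left(\frac{\tau^2H_z^2}{2(1+\tau^2J_z)}\right).$$

We use $\ln(1+y)\le y$ and $(1+y)^{-1}\ge1-y$. The divergence between the restrictions to $\mathcal F_\rho$ then satisfies

$$\mathrm{KL}(P_x\|P)\le\frac12\sum_z\mathbb E\big[\tau^2J_z-\tau^2H_z^2+\tau^4H_z^2J_z\big]\le3\tau^4\,\mathbb E\|J\|_2^2\le\frac1{50}.$$

By Pinsker's inequality, their total variation distance is at most $1/10$. Apply this to the event $\{\rho<T\}\cup\{\text{identify }x\}$, which belongs to $\mathcal F_\rho$. ∎

The following lemma is deterministic. It shows that an allocation making many of these norms large yields a good labeling.

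**Lemma A.5.** For every sequence of $T$ queries, with $\bar t=T/|E|$,

$$\frac1K\sum_{x\in\mathcal C}\|J^x\|_2^{1/2}\le3\,\bar t^{\,1/2}\nu^{1/4}+\frac{q^{3/4}}\kappa .$$

*Proof.* Let $t_{o,a,r}$ be $\omega_o^2$ times the number of evaluations of the probe $(o,a,r)$. Put $t_{o,a}=\sum_rt_{o,a,r}$ and $t_o=\sum_at_{o,a}$. Then $\sum_od_ot_o\le T$. For a uniform edge $e=(u,v)$, both $\mathbb E_et_u$ and $\mathbb E_et_v$ are therefore at most $\bar t$.

Give each vertex $o$ an independent random label, equal to $a$ with probability $t_{o,a}/t_o$ and arbitrary if $t_o=0$. Let $\mathrm{sat}_e$ be the probability that $e$ is satisfied. Then $\mathbb E_e\,\mathrm{sat}_e\le\nu$.

Fix $e$. The numbers $A_{b,r}=\sum_{a:\pi_e(a)=b}t_{u,a,r}$ and $B_{b,r}=t_{v,b,r}$ do not depend on $c$. Their minimum $W_{b,r}$ satisfies

$$\sum_{b,r}W_{b,r}^2\le\sum_{b,r}A_{b,r}B_{b,r}\le\sum_at_{u,a}t_{v,\pi_e(a)}=t_ut_v\,\mathrm{sat}_e,\qquad\Big(\sum_{b,r}W_{b,r}\Big)^2\le t_ut_v .$$

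Put $Y^x_z=\sum_{(b,r):\,r+cb=z}W_{b,r}$. For distinct pairs $(b,r)$ and $(b',r')$, the equation $r+cb=r'+cb'$ has at most one solution $c$. Averaging over $c$ gives

$$\mathbb E_c\|Y^x\|_2^2\le t_ut_v(\mathrm{sat}_e+1/q).$$

Jensen's inequality in $c$ and Hölder's inequality in $e$ now give

$$\mathbb E_x\|Y^x\|_2^{1/2}\le(\mathbb E_et_u)^{1/4}(\mathbb E_et_v)^{1/4}(\nu+1/q)^{1/4}\le\bar t^{\,1/2}(2\nu)^{1/4}.$$

Let $N_x$ be the number of evaluations of the candidate $x$ itself. Each fraction in (4) is at most $W_{b,r}+\kappa^{-2}$, so

$$\|J^x\|_2\le N_x+\|Y^x\|_2+q^{3/2}\kappa^{-2}.$$

Moreover, $\mathbb E_xN_x^{1/2}\le(\bar t/q)^{1/2}\le\bar t^{\,1/2}\nu^{1/4}$. The claim follows from subadditivity of the square root and $1+2^{1/4}\le3$. ∎

**Corollary A.1.** Let $C_2=10^{-4}(1-\alpha)^2/256$. Every simulator algorithm with $T\le C_2|E|\epsilon^{-2}\nu^{-1/2}$ evaluations satisfies

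$$\frac1K\sum_xP_x(\text{identify }x)\le\frac13 .$$

*Proof.* The hypothesis says that $\tau\bar t^{\,1/2}\nu^{1/4}\le0.01$. Apply Lemma A.5 and Markov's inequality, using $150^{1/4}<4$. On every run, the fraction of candidates with $\tau^4\|J^x\|_2^2>1/150$ is at most $0.12+4q^{-1/4}$.

The events "identify $x$" are disjoint. Averaging Lemma A.4 thus gives the bound $1/K+0.22+4q^{-1/4}$, which is at most $1/3$ for $q\ge q_0$. ∎

Finally, suppose an algorithm is $\epsilon$-accurate with probability at least $2/3$ throughout the unit ball. By Lemma A.3, it identifies $x$ under $P_x$ with probability at least $0.98\cdot2/3>0.65$. By Corollary A.1, its budget must exceed $C_2|E|\epsilon^{-2}\nu^{-1/2}$. ∎

### A.3 Proof of Theorem 4.2

Let $\mathcal A$ be an efficient simulator algorithm that is $g(N)$-competitive with respect to $T^*_{\rm unc}$. A competitive algorithm in either setting gives such an $\mathcal A$.

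Given $\Psi$, put $\epsilon_0=q^{-6}$ and $T_0=\lceil C_1|E|\epsilon_0^{-2}\log^5q\rceil$. The input $(\mathcal I_\Psi,T_0,\epsilon_0)$ has length $N=q^{O(1)}$. Let $g=\lceil g(N)\rceil$ and $\epsilon=g\epsilon_0$.

Suppose we must distinguish value 1 from value at most $\nu_0$, where $\nu_0\ge1/q$ and

$$2C_1g^3\log^5q\le C_2\,\nu_0^{-1/2}.\tag{5}$$

We may assume $C_1\ge1$. Then (5) implies $g\le q$, so $\epsilon\le q^{-5}$.

Use the following test. Draw a uniform candidate $x$, and draw $\theta$ from the law $P_x$ defined for accuracy $\epsilon$. Run $\mathcal A$ on $(\mathcal I_\Psi,T_0,\epsilon_0)$, answering its queries with $f_\theta$ plus noise. Accept if it identifies $x$.

- If $\mathrm{val}(\Psi)=1$, then $T_0\ge T^*_{\rm unc}(\mathcal I_\Psi,\epsilon_0)$ by Theorem 4.1. Competitiveness and Lemma A.3 give an acceptance probability above $0.65$.
- If $\mathrm{val}(\Psi)\le\nu_0$, then (5) gives $gT_0\le C_2|E|\epsilon^{-2}\mathrm{val}(\Psi)^{-1/2}$. By Corollary A.1, the acceptance probability is at most $1/3$.

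The test runs in time $q^{O(1)}$. To see this, note that $\mathcal A$ reads only polynomially many digits and the noise has bounded density. Generating the Gaussian variables to polynomially many further digits changes the law of the run by at most $0.01$ in total variation. A constant number of repetitions gives a bounded-error test.

It remains to check (5) for large inputs.

1. For $g(N)=(\log N)^a$, use Lemma 2.1(1) with $\nu_0=(\log n)^{-(6a+11)}$.
2. For $g(N)=2^{\log^{1-\delta}N}$, use Lemma 2.1(2) with $j=\lceil\log^{1/\delta}n_0\rceil$. Then $\log N=O(j\log n_0)$, so $\log g=O(\log^{1/\delta-\delta}n_0)=o(j)$. Also $\log\log q=o(j)$, whereas $\log(1/\nu_0)=\Omega(j)$. The total running time is $2^{\operatorname{polylog}n_0}$.
3. Under the conjecture, $\nu_0=n^{-a'}$ for some $a'>0$. Then (5) holds for $g(N)=N^a$ when $a$ is sufficiently small. ∎

### A.4 Proof of Theorem 4.3

Take a 3SAT formula with $n$ variables and $m$ clauses, each having three literals. Put $m_0=1+n+m$, $K=m_0^{\lceil2/\delta\rceil}$ and $\epsilon=1/K$. Let $w$ be uniform on $\{\pm1\}$, and let $\theta=(t,z_1,\dots,z_n,s_1,\dots,s_K)$.

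A design is a pair $(a,b)$ of linear forms in $\theta$, with

$$f_\theta=\frac a\alpha+\frac{w\,b}{1-\alpha},\qquad\text{so that}\qquad G=a-|b|.$$

There are $K$ *hidden designs* $(0,s_j)$, and $m_0$ *check designs*:

- $(-t,0)$;
- $(3t,z_i)$ for each variable;
- $(-9t-l_1-l_2-l_3,\,0)$ for each clause, where a literal $l$ stands for $z_i$ or $-z_i$.

The feature vectors have norm at most an integer $C$ depending only on $\alpha$. Take their inner product divided by $C^2$ as the kernel. Its unit ball corresponds to $\|\theta\|\le1/C$.

*Unsatisfiable formulas.* Suppose every check design has $G<0$. Then $t>0$, every $|z_i|>3t$, and every clause has $l_1+l_2+l_3>-9t$. Each clause thus has a literal above $-3t$, and that literal must be positive. The signs of $z$ would satisfy the formula.

Hence, for every $\theta$, some check design has $G\ge0$ and is at least as good as all hidden designs. It suffices to estimate $G$ within $\epsilon/2$ at the check designs. Sample means of $y$ and $wy$ do this, giving

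$$T^*_{\rm unc}=O(\epsilon^{-2}m_0\log m_0).$$

*Satisfiable formulas.* Set $t=2\epsilon$, and set $z_i=\pm4t$ according to a satisfying assignment. Every check design then has $G\le-2\epsilon$.

Let $Q$ be the law of the run when all $s_j=2\epsilon$. Let $Q_j$ be the law when $s_j$ alone is changed to zero. These parameter vectors have norm $O(K^{-1/2})$, so they are admissible for large $m_0$. Under $Q_j$, the $j$th hidden design is the only $\epsilon$-accurate answer.

If $N_j$ counts the evaluations of that design, then $\mathrm{KL}(Q\|Q_j)=2\epsilon^2\,\mathbb E_QN_j/(1-\alpha)^2$. By the inequalities of Pinsker and Jensen, the success probability averaged over $j$ is at most

$$\frac1K+\frac{\epsilon}{1-\alpha}\sqrt{\frac TK}.$$

For $K\ge6$, this gives $T^*_{\rm sim}\ge(1-\alpha)^2K/(4\epsilon^2)$.

Since $|\mathcal X|\le2K$ and $K^\delta\ge m_0^2$, the two bounds differ by a factor greater than $|\mathcal X|^{1-\delta}$ for large $m_0$. Computing $\hat T$ would therefore decide 3SAT. ∎

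### A.5 Proof of Proposition 4.4

Let $\phi$ be the canonical feature map of $k$, and put $\bar\phi_x=\mathbb E_w\phi(x,w)$. An *allocation* $\lambda$ is a distribution on $\mathcal X\times\Omega$. In the uncontrollable setting, it must be the product of a distribution on $\mathcal X$ with $p$. Define

$$A_\lambda=I+T\,\mathbb E_\lambda[\phi\otimes\phi],\qquad r(\lambda)=\max_{x,x'}\|\bar\phi_x-\bar\phi_{x'}\|_{A_\lambda^{-1}}.$$

First we show that $T\ge T^*(\mathcal I,\epsilon)$ implies $\min_\lambda r(\lambda)\le10\epsilon$. Run a successful algorithm with exactly $T$ evaluations on $f=0$, and let $\lambda$ be its average query distribution. Suppose $r(\lambda)>0$, and let $d=\bar\phi_x-\bar\phi_{x'}$ attain the maximum.

Put $f=A_\lambda^{-1}d/(5r(\lambda))$. Then $\|f\|^2+T\,\mathbb E_\lambda f^2=1/25$. Thus $\pm f$ lie in the unit ball, and each induces a law within total variation $1/10$ of the law under $0$. Since $2/3-1/10>1/2$, some answer is $\epsilon$-accurate for both $f$ and $-f$. This forces

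$$r(\lambda)/5=F_1(x)-F_1(x')\le2\epsilon.$$

The function $r(\lambda)^2$ is convex, is $O(T)$-Lipschitz in $\ell_1$, and can be evaluated from the kernel matrix. An allocation with $r(\lambda)\le11\epsilon$ can therefore be found in polynomial time.

Draw $T$ independent queries from this allocation and put $\hat f=A_\lambda^{-1}\sum_ty_t\phi(x_t,w_t)$. For any $d$, the estimate $\langle d,\hat f\rangle$ has bias $|\langle d,A_\lambda^{-1}f\rangle|\le\|d\|_{A_\lambda^{-1}}$. Since $\mathbb E[y_t^2\mid x_t,w_t]\le2$, its variance is at most $2\|d\|^2_{A_\lambda^{-1}}$.

Fix a reference design $x_0$. Each difference $F_1(x)-F_1(x_0)$ is estimated within $44\epsilon$ with probability at least $13/16$. Medians over $O(\log|\mathcal X|)$ repetitions achieve this for all $x$ simultaneously with probability at least $2/3$. The design with the largest median is then $88\epsilon$-accurate. ∎

## B Extension to the Constrained Scenario

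Here the instance also contains a rational threshold $h<0$. Following [1], a design $\hat x$ is $\epsilon$-accurate if

$$F_2(\hat x)\ge h-\epsilon\qquad\text{and}\qquad F_1(\hat x)\ge F_1(x)-\epsilon\ \text{ whenever }F_2(x)\ge h.$$

Theorem 4.1 holds for every $h\in[-\epsilon,0)$. Only two steps of its proof depend on the scenario.

For part 1, step 5 of Algorithm 1 maximizes $\hat F_1$ over $\mathcal X_0$ subject to $\hat F_2\ge h-\epsilon/2$. The returned design has $F_2\ge h-\epsilon$. Every feasible design is weakly dominated by a feasible member of $\mathcal X_0$, and that member passes the estimated constraint. The answer is therefore $\epsilon$-accurate.

For Lemma A.3, assume (2). The candidate $x$ is feasible, so an accurate answer must have $F_1\ge\mu_0-\epsilon>0$ and $F_2\ge-2\epsilon$. Only $x$ meets both conditions.

Theorem 4.2 follows by taking $h=-\epsilon_0$ in Appendix A.3. This threshold is admissible at both accuracies $\epsilon_0$ and $g\epsilon_0$. ∎
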